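# Path-by-Path Limits of Actor-Critic with Evolving Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for each individual reward path, how well single-timescale actor-critic can be guaranteed to follow it. The worst-case actor error is within a factor $O(\log T)$ of $T^{-1/2}$ plus an explicit displacement functional of the path, for reward parameters of fixed dimension. For deterministic paths the factor is $O(\log^2T)$ in any dimension. This gives a necessary and sufficient condition for convergence. It also shows that the main theorem of Hu, Chen and Huang (2025) is false: a reward trained on the actor's timescale need not preserve the $T^{-1/2}$ rate. For Lipschitz rewards trained by stochastic gradient descent on a smooth, convex or strongly convex loss, the exact worst-case rates are $T^{-1/4}$, $T^{-1/3}$ and $T^{-1/2}$. A prediction-error bonus can prevent convergence altogether on a five-armed bandit.

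## 1 Introduction

Reinforcement learning systems often rewrite their reward during training. Common examples are:

- **Exploration bonuses**, such as the error of a predictor fitted to the agent's own data (Pathak et al., 2017; Burda et al., 2019).
- **Learned reward models**, trained by stochastic gradient descent (SGD) while the policy uses them.
- **Schedules**, such as curricula and annealed regularization weights.

Hu, Chen and Huang (2025) model such methods by a reward parameter $\varphi_t$ that may change at every step. Let $F_T$ be its mean squared increment and $\epsilon$ the critic's approximation error. Their Theorem 4.6 states that the actor error $G_T$ and the critic error $W_T$ are

$$O\big(T^{-1/2}+F_T\sqrt T+\sqrt{F_T/T}+\epsilon\big).\tag{1}$$

However, $F_T$ does not distinguish a parameter that vibrates in place from one that diffuses or travels in a straight line. We therefore ask:

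*For one given reward path, what is the best guarantee that actor-critic can have?*

Our contributions are as follows.

- **A lower bound for every path.** For each reward path we construct an MDP with at most nine states that turns the displacements of the path into actor error.
- **A nearly matching upper bound.** It holds under Markovian sampling, even when the reward reacts to the agent. The two bounds identify exactly which paths allow convergence.
- **Exact rates for learned rewards.** We replace (1) by the sharp bound $T^{-1/2}+\min\{1,\sqrt{TF_T}\}$ when $\epsilon=0$. We also find the rates for SGD-trained rewards, which $F_T$ cannot detect.
- **A natural counterexample.** A prediction-error bonus prevents convergence when the predictor learns too *slowly*, and we locate the threshold.

## 2 Related Work

**Finite-time analysis of actor-critic methods.** For static rewards, single-timescale rates of order $T^{-1/2}$, up to logarithms, are due to Chen, Sun and Yin (2021), Olshevsky and Gharesifard (2023), and Chen and Zhao (2023). Our model, error measures and first three assumptions come from Hu et al. (2025). Zhang, Imani and Lan (2026) give path-dependent upper bounds for drifting MDPs. Jayakody, Rosati and Rajendran (2026) study a different instability, arising with meta-learned intrinsic rewards.

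**Optimization under drift.** Besbes, Gur and Zeevi (2015) obtain minimax rates for convex losses under a variation budget. Hallak (2026) bounds a stationarity regret for nonconvex losses under such a budget. Closest in spirit is Huang and Wang (2023), who refine variation budgets by cutting the path into nearly stationary segments. The lower bounds in these works choose a hard path from a class. Here the path is given, and only the MDP is chosen.

**Borrowed tools.** We treat Markovian noise with the Poisson equation (Benveniste, Métivier and Priouret, 1990). The cost of our comparison path is a total variation denoising objective (Rudin, Osher and Fatemi, 1992). Moving once enough cost has accumulated is an idea from metrical task systems (Borodin, Linial and Saks, 1992). The metric median is from Nemirovski and Yudin (1983) and Hsu and Sabato (2016).

## 3 Preliminaries

### 3.1 Markov Decision Process

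Consider an MDP with transition kernel $\mathcal P$, discount $\gamma\in(0,1)$, initial law $\rho$, and policies $\pi_\theta$ with an unconstrained Euclidean parameter $\theta$. A parameter $\varphi$ in a subset of $\mathbb R^m$ determines the reward

$$\tilde r_{\varphi,\theta}(s,a)=r_\varphi(s,a)-\alpha_\varphi\log\pi_\theta(a|s).$$

Let $\bar r_{\varphi,\theta}(s)$ be its mean under $\pi_\theta(\cdot|s)$. The score has mean zero, so $\nabla\bar r=\mathbb E_a[\tilde r\,\nabla\log\pi_\theta]$. Gradients are in $\theta$ unless the function has a different argument.

Let $P_\theta$ be the state transition operator and $R_\theta=(\mathrm{Id}-\gamma P_\theta)^{-1}$. The value function is $V=R_\theta\bar r$, the objective is $J_\varphi(\theta)=\rho V$, and the discounted visitation law is $\nu_\theta=(1-\gamma)\rho R_\theta$.

### 3.2 Actor-Critic with Evolving Reward

The critic is $\phi(s)^\top\omega$, where $\|\phi(s)\|\le1$. Define

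$$A_\theta=\mathbb E_{\nu_\theta,\pi_\theta,\mathcal P}\big[\phi(s)(\phi(s)-\gamma\phi(s'))^\top\big],\qquad \omega^*(\varphi,\theta)=A_\theta^{-1}\nu_\theta(\bar r\phi),$$

and $\epsilon=\sup_{\varphi,\theta}\|\phi^\top\omega^*-V\|_{L^2(\nu_\theta)}$.

The algorithm of Hu et al. starts from $s_0\sim\rho$. It draws $a_t\sim\pi_{\theta_t}(\cdot|s_t)$, then $s_t'\sim\mathcal P(\cdot|s_t,a_t)$ and, independently, $s_{t+1}\sim\gamma\mathcal P(\cdot|s_t,a_t)+(1-\gamma)\rho$. It updates

$$\hat\delta_t=\tilde r_{\varphi_t,\theta_t}(s_t,a_t)+(\gamma\phi(s_t')-\phi(s_t))^\top\omega_t,\qquad h_t=\hat\delta_t\nabla\log\pi_{\theta_t}(a_t|s_t),$$

$$\theta_{t+1}=\theta_t+\eta_t^\theta h_t,\qquad \omega_{t+1}=\mathrm{Proj}_{C_\omega}\big(\omega_t+\eta_t^\omega\hat\delta_t\phi(s_t)\big).$$

An arbitrary non-anticipating rule then chooses $\varphi_{t+1}$. A reward path is *exogenous* if it is generated independently of the run, as a deterministic schedule is.

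We take $\omega_0=0$, $\eta^\theta_t=c_\theta/\sqrt{t+1}$ and $\eta^\omega_t=c_\omega/\sqrt{t+1}$. Trained rewards use $\eta^\varphi_t=c_\varphi/\sqrt{t+1}$. All three constants lie in $(0,1]$.

## 4 Main Results

### 4.1 Assumptions

The following bounds are uniform in all arguments.

**Assumption 1 (Exploration).** $x^\top A_\theta x\ge\lambda\|x\|^2$, where $\lambda>0$.

**Assumption 2 (Policy).** $\|\nabla\log\pi_\theta\|\le L$ and $\|\nabla^2\log\pi_\theta\|\le L$.

**Assumption 3 (Reward).** $\mathbb E_a\tilde r^2\le C^2$, $\|\nabla\bar r\|\le C$, $\|\nabla^2\bar r\|\le C$, and $|\bar r_{\varphi,\theta}-\bar r_{\psi,\theta}|\le D\|\varphi-\psi\|$.

These are the assumptions of Hu et al., with constants renamed and the sign of $A_\theta$ matched to its definition. We set $C_\omega=C/\lambda$. We also consider one further condition, which holds whenever each action's reward is Lipschitz in $\varphi$.

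**Assumption 4 (Reward gradient).** $\|\nabla\bar r_{\varphi,\theta}-\nabla\bar r_{\psi,\theta}\|\le D\|\varphi-\psi\|$.

Fix $\gamma$, $\lambda\le(1-\gamma)/9$ and $L,C,D\ge2$. Let $\mathcal C_1$ be the class of instances satisfying Assumptions 1–3. Let $\mathcal C_2\subset\mathcal C_1$ be those that also satisfy Assumption 4.

Hidden constants may depend on these numbers, on the step-size constants and on constants named in a statement. They do not depend on $T$, the path or any dimension. Throughout, $T$ is even and exceeds such a constant.

### 4.2 Main Results

Put $\eta=T^{-1/2}$, $n=T/2$ and $I=\{T/2,\dots,T-1\}$. Write $\mathrm{Av}\,X=\frac1n\sum_t\mathbb EX$, where the sum runs over those $t$ for which all time indices in $X$ lie in $I$. With $\omega_t^*=\omega^*(\varphi_t,\theta_t)$, define

$$G_T=\mathrm{Av}\|\nabla J_{\varphi_t}(\theta_t)\|^2,\quad W_T=\mathrm{Av}\|\omega_t-\omega_t^*\|^2,\quad F_T=\tfrac1n\sum_{t\in I}\mathbb E\|\varphi_{t+1}-\varphi_t\|^2 .$$

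Let $d(\varphi,\psi)=\min\{1,\|\varphi-\psi\|\}$ and $d_{t,k}=d(\varphi_t,\varphi_{t+k})$. The *displacement functionals* of the path are

$$M_1=\eta\sum_{1\le k\le1/\eta}\mathrm{Av}\,d_{t,k},\qquad M_2=\eta\sum_{k\ge1}\mathrm{Av}\min\Big\{d_{t,k},\frac1{\eta k}\Big\}^3 .$$

Thus $M_1$ is the mean displacement over lags of at most $\sqrt T$ steps. For $p\in\{1,2\}$, the single-scale counterpart of $M_p$ is

$$S_p=\sup\big\{\delta^p\,\mathrm{Av}\,\mathbf 1[d_{t,k}\ge\delta]\ :\ 0<\delta\le1,\ 1\le k\le\delta^{1-p}/\eta\big\}.$$

**Theorem 1 (Lower bound for every path).** Fix any $c_\theta,c_\omega$ and any exogenous path in $\mathbb R^m$. Let $\mu=m$, or $\mu=\min\{m,\ln T\}$ if the path is deterministic. For each $p\in\{1,2\}$, some instance in $\mathcal C_p$ has

$$G_T\gtrsim T^{-1/2}+\mu^{-p/2}S_p .$$

Some instance in $\mathcal C_2$ has $W_T\gtrsim T^{-1/2}+S_2/\mu$. These instances have $\epsilon=0$, a scalar $\theta$, at most nine states and at most ten actions.

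**Theorem 2 (Upper bound for every path).** Let $c_\theta/c_\omega$ be below a positive constant depending only on $\gamma,\lambda,L,C$. For every instance in $\mathcal C_p$ and every reward update rule,

$$G_T+W_T\lesssim T^{-1/2}+M_p+\epsilon^2 .$$

**Proposition 3.** Every path satisfies $M_p\le\frac32S_p\ln(e/S_p)$.

**Interpretation.** Proposition 3 gives $T^{-1/2}+M_p\lesssim(T^{-1/2}+S_p)\ln T$. So when $\epsilon=0$, there is no exogenous path on which the actor bound of Theorem 2 can be improved by more than $O(\mu^{p/2}\ln T)$.

The next two corollaries assume $\epsilon=0$ and the step-size ratio of Theorem 2.

**Corollary 4 (Convergence criterion).** Fix an infinite exogenous path in $\mathbb R^m$. Then $G_T\to0$ on every instance satisfying Assumptions 1–3 with some finite $D$ if and only if $M_1\to0$. The criterion is unchanged if Assumption 4 is added.

For trained rewards, let $\varphi_{t+1}=\varphi_t-\eta_t^\varphi h_t^\varphi$ with $\mathbb E\|h_t^\varphi\|^2=O(1)$. We say *SGD on $\ell$* if $\mathbb E[h_t^\varphi\mid\text{past}]=\nabla\ell(\varphi_t)$ for a loss $\ell$ that does not depend on the policy. Convex losses are assumed to have a minimizer within $O(1)$ of $\varphi_0$. All regularity constants of $\ell$ are independent of $T$.

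**Corollary 5 (Exact rates).** The worst case of $G_T$ over instances and reward paths has the following order, with no logarithmic gap. The last column is also the worst case of $W_T$.

| Reward path | Class $\mathcal C_1$ | Class $\mathcal C_2$ |
|---|---|---|
| (a) any path with $F_T\le F$ | $T^{-1/2}+\min\{1,\sqrt{TF}\}$ | $T^{-1/2}+\min\{1,\sqrt{TF}\}$ |
| (b) trained, arbitrary $h^\varphi_t$ | $1$ | $1$ |
| (c) SGD on a bounded smooth loss | $T^{-1/4}$ | $T^{-1/4}$ |
| (d) SGD on a convex loss | $T^{-1/4}$ | $T^{-1/3}$ |
| (e) SGD on a strongly convex loss | $T^{-1/4}$ | $T^{-1/2}$ |

Rows (b)–(e) all have $F_T=O(1/T)$, so (1) would give $T^{-1/2}$ in each. The proof of (1), in Appendix C of Hu et al., evaluates $\sum_{t\in I}(\eta_t^\theta)^{-2}$ as a constant, whereas this sum has order $T^2$. Their Corollary 4.7 is printed with reward steps $1/t$, but its proof and discussion use $1/\sqrt t$. Row (a) recovers its rate for $1/t$, and row (b) refutes it for $1/\sqrt t$.

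The hard instances above may depend on $T$. The next one is fixed and uses a bonus of the kind found in random network distillation. Take one state, $\phi=1$, and actions $j=0,\dots,4$ with angles $\vartheta_j=2\pi j/5$. Identify $\mathbb R^2$ with $\mathbb C$, start from $|\varphi_0|\le1$, and set

$$\pi_\theta(j)=\tfrac15\big(1+\tfrac12\cos(\theta-\vartheta_j)\big),\qquad r_\varphi(j)=\tfrac\beta2|e^{\mathrm i\vartheta_j}-\varphi|^2,\qquad \varphi_{t+1}=\varphi_t+\eta_t^\varphi(e^{\mathrm i\vartheta_{a_t}}-\varphi_t).$$

Here $\varphi$ predicts an embedding of the chosen action and is trained on its squared error. That error, weighted by $\beta>0$, is the reward.

**Theorem 6 (A bonus that prevents convergence).** Fix any $c_\theta,c_\omega,c_\varphi$. If $\beta<16c_\varphi/c_\theta$, then $G_T=O(T^{-1/2})$. If $\beta>16c_\varphi/c_\theta$, then $\liminf_TG_T>0$.

The predictor stays in the unit disc, where the instance with $\beta=1$ belongs to $\mathcal C_2$ and has $\epsilon=0$. Taking $c_\varphi<c_\theta/16$ contradicts (1) at every actor-to-critic ratio.

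### 4.3 Proof Sketch of the Main Theorems

**Step 1: Forcing the errors.** We build an objective proportional to $w\cos(\theta/b-f(\varphi)/w)$. Its stationary points move by about $b$ when $f(\varphi)$ moves by $w$. A small gradient requires the actor to follow them, but a small gradient also makes the actor slow.

**Step 2: Comparing with a simpler path.** We analyze the algorithm as if its reward followed another path $\psi_t$. The price per step is $d(\varphi_t,\psi_t)^p+d(\psi_t,\psi_{t+1})/\eta$. The path $\psi$ must not look ahead, since otherwise the sampling noise would not cancel.

**Step 3: Constructing that path.** We hold $\psi$ fixed on a block and then move it to the median of that block. The average price is $O(\eta+M_p)$.

## 5 Conclusion

The error of actor-critic is governed by how far the reward moves during the actor's response time. The size of individual reward updates does not determine it. Our bounds match up to constants for the families in Corollary 5, and up to a logarithm for an arbitrary path of fixed dimension. We have not settled whether $T^{-1/2}+M_p$ is exact up to a constant on every such path. The lower bounds concern this algorithm and leave room for other methods to do better.

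## Appendix A: Preliminary Lemmas

On $I$, every step size has order $\eta$, and $n\eta^2=1/2$. For $\|\omega\|\le C_\omega$, define the mean updates

$$H_\varphi(s,\theta,\omega)=\mathbb E[\hat\delta\,\nabla\log\pi_\theta\mid s],\qquad U_\varphi(s,\theta,\omega)=\mathbb E[\hat\delta\,\phi(s)\mid s].$$

**Lemma A.1 (Regularity).** On $\mathcal C_p$, we have $\|\omega^*\|\le C_\omega$ and $\mathbb E[\hat\delta^2\mid s]\lesssim1$. The maps $R_\theta,\nu_\theta,J,\omega^*,\nabla J,\nabla\omega^*,H,U$ are uniformly bounded and Lipschitz in $(\theta,\omega)$. Replacing $\varphi$ by $\psi$ changes $J$ and $\omega^*$ by $O(d(\varphi,\psi))$. It changes $\nabla J,\nabla\omega^*,H,U$ by $O(d(\varphi,\psi)^{p/2})$.

**Lemma A.2 (Median).** Every finite nonempty set $B$ of times has a point $o\in\{\varphi_\tau:\tau\in B\}$ with the following property. For every $x$, at least half of the $\tau\in B$ satisfy $d(\varphi_\tau,x)\ge d(o,x)/3$. In particular,

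$$|B|\,d(o,x)\le6\sum_{\tau\in B}d(\varphi_\tau,x).$$

**Lemma A.3 (Displacement).** Let $X_{t+1}=X_t+\beta_tY_t$ be an adapted process with deterministic $0\le\beta_t\lesssim\eta$ and $\mathbb E\|Y_t\|^2\lesssim1$ on $I$. If $\bar Y_t$ is the conditional mean of $Y_t$ given the past, then

$$\mathrm{Av}\|X_{t+k}-X_t\|^2\lesssim(\eta k)^2\,\mathrm{Av}\|\bar Y_t\|^2+\eta^2k.$$

## Appendix B: Proof of Main Theorems

### B.1 Step 1: Forcing the Errors (Theorem 1)

**The instance.** For $b>0$, $0<w\le b^2\le1$ and $f:\mathbb R^m\to\mathbb R$, define $\mathcal M(w,b,f)$ as follows. There are nine states with one-hot features, and $\alpha_\varphi=0$. The initial law and every transition law are uniform. Hence $\epsilon=0$, and $A_\theta=\frac19\mathrm{Id}-\frac\gamma{81}\mathbf 1\mathbf 1^\top$ satisfies Assumption 1.

In every state the policy is

$$\pi_\theta(j)=\tfrac15\big(1+\tfrac{b^2}2\cos(\theta/b-\vartheta_j)\big),\qquad j=0,\dots,4.$$

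Since $|\pi'/\pi|\le b$ and $|\pi''/\pi|\le1$, Assumption 2 holds. Summing over the fifth roots of unity gives

$$\sum_j\pi_\theta(j)e^{\mathrm i\vartheta_j}=\tfrac{b^2}4e^{\mathrm i\theta/b}.\tag{2}$$

Put $y=f(\varphi)/w$. The rewards of action $j$ in the nine states are

$$\tfrac w{b^2}\cos(y-\vartheta_j),\qquad\pm\cos\vartheta_j,\qquad\pm\sin\vartheta_j,\qquad\pm w\cos y,\qquad\pm w\sin y .$$

They are bounded by 1. By (2), their means are

$$\tfrac w4\cos(\theta/b-y),\quad\pm\tfrac{b^2}4\cos(\theta/b),\quad\pm\tfrac{b^2}4\sin(\theta/b),\quad\pm w\cos y,\quad\pm w\sin y .$$

If $f$ is 1-Lipschitz, the instance therefore lies in $\mathcal C_1$, and it lies in $\mathcal C_2$ when $b=1$. The critic update preserves $\|\omega\|_\infty\le1/(1-\gamma)$. So the projection is inactive and $h_t$ is bounded.

**The actor.** The eight paired states cancel in $J$, so

$$g_t:=\nabla J_{\varphi_t}(\theta_t)=-\frac{w}{36(1-\gamma)b}\sin(\theta_t/b-y_t).$$

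Condition on the reward path and on all samples before $s_t$. The critic's contribution to $\hat\delta_t$ is independent of $a_t$, so $h_t$ has conditional mean $(1-\gamma)g_t$. Lemma A.3 gives

$$\mathrm{Av}(\theta_{t+k}-\theta_t)^2\lesssim(\eta k)^2G_T+\eta^2k.$$

Since $|\sin|$ is subadditive,

$$|\sin(y_{t+k}-y_t)|\le|\sin(\theta_t/b-y_t)|+|\sin(\theta_{t+k}/b-y_{t+k})|+|\theta_{t+k}-\theta_t|/b .$$

Square this, multiply by $w^2/b^2$ and average. Whenever $\eta k\le b^2/w$, we obtain

$$\frac{w^2}{b^2}\,\mathrm{Av}\sin^2(y_{t+k}-y_t)\lesssim G_T+\frac{w^2}{b^4}\big((\eta k)^2G_T+\eta^2k\big)\lesssim G_T+\eta.\tag{3}$$

The constants do not depend on $f$.

**Fitting the instance to the path.** Choose $(\delta,k)$ attaining at least half of $S_p$. Put $w=\delta/(2\sqrt\mu)$ and $b^2=w^{2-p}$. Then $w^2/b^2=w^p$ and $\eta k\le\delta^{1-p}\le b^2/w$.

Let $\xi$ be a standard Gaussian vector in $\mathbb R^m$, and let $f(\varphi)=\langle\xi,\varphi\rangle/(2\sqrt\mu)$.

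- If $\mu=m$, call $\xi$ good when $\|\xi\|^2\le4m$. Then $f$ is 1-Lipschitz. By Markov's inequality, $\xi$ is bad with probability at most $1/4$.
- If the path is deterministic and $\mu=\ln T$, call $\xi$ good when $f$ is 1-Lipschitz on $\{\varphi_t:t\in I\}$. By a union bound, $\xi$ is bad with probability at most $n^2e^{-2\ln T}=1/4$. For good $\xi$, replace $f$ by its 1-Lipschitz extension $\min_{t\in I}\{f(\varphi_t)+\|\cdot-\varphi_t\|\}$.

In both cases $y_t=\langle\xi,\varphi_t\rangle/\delta$ on $I$. For every vector $x$,

$$\mathbb E_\xi\sin^2(\langle\xi,x\rangle/\delta)=\tfrac12\big(1-e^{-2\|x\|^2/\delta^2}\big)\ge0.43\min\{1,\|x\|^2/\delta^2\}.\tag{4}$$

If $\|x\|\ge\delta$, good $\xi$ contribute at least $0.43-0.25>1/6$ to this expectation. Hence some good $\xi$ satisfies $\mathrm{Av}\sin^2(y_{t+k}-y_t)\ge\frac16\mathrm{Av}\,\mathbf 1[d_{t,k}\ge\delta]$. By (3), the resulting instance in $\mathcal C_p$ has

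$$G_T+\eta\gtrsim\mu^{-p/2}S_p.\tag{5}$$

**The critic.** We show that $G_T\lesssim W_T+\eta$ when $b=1$.

The critic's direction has conditional mean $-A_\theta(\omega_t-\omega_t^*)$. Lemma A.3 and the triangle inequality give

$$\mathrm{Av}\|\omega^*_{t+j}-\omega_t^*\|^2\lesssim W_T+\eta\qquad(0\le j\le1/\eta).$$

Differences of paired coordinates of $\omega^*=V$ equal $\frac12\cos\theta$, $\frac12\sin\theta$, $2w\cos y$ and $2w\sin y$. Therefore

$$|e^{\mathrm i\theta_\tau}-e^{\mathrm i\theta_t}|+|g_\tau-g_t|\lesssim\|\omega_\tau^*-\omega_t^*\|.$$

Take $k=\lfloor c/\eta\rfloor$, with a constant $c\le1$ so small that $|\theta_{t+k}-\theta_t|\le1$ always holds on $I$. Then $\mathrm{Av}(\theta_{t+k}-\theta_t)^2$ and $\mathrm{Av}(g_{t+j}-g_t)^2$, for $j\le k$, are all $O(W_T+\eta)$.

Write $\theta_{t+k}-\theta_t=(1-\gamma)\sum_{\tau=t}^{t+k-1}\eta_\tau^\theta g_\tau+N_t$, where the martingale term has $\mathbb EN_t^2\lesssim\eta$. The step sizes in this sum add up to order one. So for $t'\in\{t,t+k\}$,

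$$g_{t'}^2\lesssim(\theta_{t+k}-\theta_t)^2+\frac1k\sum_{\tau=t}^{t+k-1}(g_\tau-g_{t'})^2+N_t^2 .$$

Since $2k\le n$, every time in $I$ occurs as such a $t'$. Averaging proves the claim. With (5), it gives $W_T+\eta\gtrsim S_2/\mu$.

**The term $T^{-1/2}$.** We use two one-state instances with $\phi=1$ and rewards independent of $\varphi$.

For the actor, take ten actions $(j,\pm)$ with probabilities $\pi_\theta(j)/2$, where $b=1$, and rewards $\cos\vartheta_j\pm1$. Conditionally on the past, $h_t$ has mean $-\frac14\sin\theta_t$. Its second moment is at least $\sum_j\pi_\theta'(j)^2/\pi_\theta(j)\ge1/12$. Now

$$\sin^2(\theta+x)=\sin^2\theta+x\sin2\theta+x^2(1-2\sin^2\theta)+O(|x|^3).$$

So on $I$, the sequence $X_t=\mathbb E\sin^2\theta_t$ satisfies

$$X_{t+1}\ge(1-O(\eta))X_t+(\eta^\theta_t)^2/12-O(\eta^3).$$

Thus $X_t\gtrsim\eta$ after the first $\lceil1/\eta\rceil$ steps of $I$, and $G_T\gtrsim\eta$.

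For the critic, take two actions with rewards $\pm1$ that are equally likely for every $\theta$. Then $\omega^*=0$, the projection is inactive, and

$$\mathbb E\omega_{t+1}^2=(1-(1-\gamma)\eta_t^\omega)^2\,\mathbb E\omega_t^2+(\eta_t^\omega)^2.$$

This gives $W_T\gtrsim\eta$ in the same way. For each error, the worse of the static and the fitted instance proves Theorem 1. ∎

### B.2 Step 2: Comparing with a Simpler Path

Let $\mathcal F_t$ contain everything before $a_t$ is drawn. Let $(\psi_t)_{t\in I}$ be an adapted path of reward parameters, with $\psi_T=\psi_{T-1}$. Put $e_t=d(\varphi_t,\psi_t)$ and $v_t=d(\psi_t,\psi_{t+1})$. We prove

$$G_T+W_T\lesssim\eta+\epsilon^2+\frac1{n\eta}\,\mathbb E\sum_{t\in I}(\eta e_t^p+v_t).\tag{6}$$

Write $\eta_t=\eta_t^\theta$, $K=c_\omega/c_\theta$, $x=(\theta,\omega)$ and $z=\omega-\omega^*(\psi,\theta)$. Define

$$\mathcal L_\psi(x)=-J_\psi(\theta)+\tfrac12\|z\|^2,\qquad Q_\psi(x)=\|\nabla J_\psi(\theta)\|^2+\|z\|^2,\qquad Z_\psi=(H_\psi,KU_\psi).$$

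Then $\nabla_x\mathcal L_\psi=(-\nabla J_\psi-(\nabla\omega^*)^\top z,\ z)$ has squared norm $O(Q_\psi)$.

**Mean drift.** We have $\nu_\theta U_\psi=-A_\theta z$. The policy gradient formula gives

$$\nu_\theta H_\psi-(1-\gamma)\nabla J_\psi=\gamma\,\mathbb E_{\nu_\theta,\pi_\theta,\mathcal P}\big[(\phi(s')^\top\omega-V(s'))\nabla\log\pi_\theta\big].$$

Since $\gamma\nu_\theta P_\theta\le\nu_\theta$, the right side has norm at most $L(\|z\|+\epsilon)$. Therefore

$$\langle\nabla_x\mathcal L_\psi,\nu_\theta Z_\psi\rangle\le-(1-\gamma)\|\nabla J_\psi\|^2-K\lambda\|z\|^2+C'(\|\nabla J_\psi\|+\|z\|)(\|z\|+\epsilon),$$

where $C'$ depends only on $\gamma,\lambda,L,C$. For large enough $K$, Young's inequality bounds this by $-2cQ_\psi+O(\epsilon^2)$ for a constant $c>0$.

**One update.** Let $\Delta\omega$ be the critic increment before projection, and let $\Delta\omega^*=\omega^*(\psi_t,\theta_{t+1})-\omega^*(\psi_t,\theta_t)$. Projection cannot increase the distance to $\omega^*$, so the new critic term in $\mathcal L_{\psi_t}$ is at most $\frac12\|z+\Delta\omega-\Delta\omega^*\|^2$.

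By Lemma A.1, $z$ is bounded, $\|\Delta\omega^*\|\lesssim\|\Delta\theta\|$, and $\Delta\omega^*=\nabla\omega^*\Delta\theta+O(\|\Delta\theta\|^2)$. Expanding the square and using the smoothness of $J$ gives

$$\mathbb E[\mathcal L_{\psi_t}(x_{t+1})\mid\mathcal F_t]\le\mathcal L_{\psi_t}(x_t)+\eta_t\langle\nabla_x\mathcal L_{\psi_t}(x_t),Z_{\varphi_t}(s_t,x_t)\rangle+O(\eta^2).$$

Put $Q_t=Q_{\psi_t}(x_t)$. Replacing $Z_{\varphi_t}$ by $Z_{\psi_t}$ changes the inner product by $O(Q_t^{1/2}e_t^{p/2})\le cQ_t+O(e_t^p)$. Define

$$\Gamma(s;x,\psi)=\langle\nabla_x\mathcal L_\psi(x),Z_\psi(s,x)-\nu_\theta Z_\psi(\cdot,x)\rangle.$$

We obtain

$$\mathbb E[\mathcal L_{\psi_t}(x_{t+1})\mid\mathcal F_t]\le\mathcal L_{\psi_t}(x_t)-c\eta_tQ_t+\eta_t\Gamma(s_t;x_t,\psi_t)+O(\eta e_t^p+\eta\epsilon^2+\eta^2).\tag{7}$$

**Markovian noise.** Let $u(\cdot;x,\psi)=R_\theta\Gamma(\cdot;x,\psi)$. Since $\nu_\theta\Gamma=0$, we have $\rho u=0$. Also $\gamma P_\theta u=u-\Gamma$. Hence

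$$\mathbb E[u(s_{t+1};x_t,\psi_t)\mid\mathcal F_t]=u(s_t;x_t,\psi_t)-\Gamma(s_t;x_t,\psi_t).\tag{8}$$

By Lemma A.1, $u$ is bounded and Lipschitz in $x$. It changes by $O(\sqrt{v_t})$ when $\psi_t$ becomes $\psi_{t+1}$, while $\mathcal L$ changes by $O(v_t)$.

Set $\Phi_t=\mathcal L_{\psi_t}(x_t)+\eta_tu(s_t;x_t,\psi_t)$. Add $\eta_t$ times (8) to (7), so that $\Gamma$ cancels. Using $\mathbb E\|x_{t+1}-x_t\|\lesssim\eta$, $\eta_t-\eta_{t+1}\lesssim\eta^2$ and $\eta\sqrt{v_t}\le\eta^2+v_t$, we get

$$\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t-c\eta_t\mathbb EQ_t+O\big(\eta^2+\eta\epsilon^2+\mathbb E[\eta e_t^p+v_t]\big).$$

Sum over $I$, use that $\Phi_t$ is bounded, and divide by $n\eta$. By Lemma A.1, the two squared errors at time $t$ are $O(Q_t+e_t^p)$. This proves (6).

### B.3 Step 3: Constructing the Path (Theorem 2)

Assume $\eta\le1/4$. Start with $o_0=\varphi_{T/2}$ and divide $I$ into consecutive blocks $B_1,B_2,\dots$ as follows. On $B_j$, put $\psi_t=o_{j-1}$. Close the block as soon as $\eta\sum_{t\in B_j}e_t^{p-1}\ge1/4$, with $0^0=1$. Then let $o_j$ be its median from Lemma A.2.

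This path is adapted. Every block, including a final unclosed one, has $\eta\sum_{B_j}e_t^{p-1}\le1/2$. Put $l_j=\eta|B_j|$ and $E_j=\eta\sum_{B_j}e_t^p$. In particular, $E_1\le1/2$.

**Movement.** For a closed block, Lemma A.2 gives

$$l_j\,d(o_j,o_{j-1})\le6\eta\sum_{B_j}e_t.\tag{9}$$

If $p=1$, then $l_j\ge1/4$. If $p=2$, Cauchy–Schwarz gives

$$l_jE_j\ge\Big(\eta\sum_{B_j}e_t\Big)^2\ge\frac\eta4\sum_{B_j}e_t\ge\frac1{16}.\tag{10}$$

In both cases $d(o_j,o_{j-1})\le24E_j$. Hence $\sum_{t\in I}(\eta e_t^p+v_t)\le25\sum_jE_j$.

With sums over $\tau\in I$, $\tau<t$, define

$$\Lambda_t=\eta\sum_{t-\tau\le1/\eta}d(\varphi_\tau,\varphi_t)\quad(p=1),\qquad \Lambda_t=\eta\sum_\tau\min\Big\{d(\varphi_\tau,\varphi_t),\frac1{\eta(t-\tau)}\Big\}^3\quad(p=2).$$

Then $\mathrm{Av}\,\Lambda_t=M_p$. By (6), it suffices to show that $\sum_jE_j\lesssim1+\eta\sum_t\Lambda_t$ on every sample path.

**Case $p=1$.** Two consecutive blocks contain at most $1/\eta$ times. Lemma A.2, applied to $B_{j-1}$, gives $e_t\le24\Lambda_t$ for $t\in B_j$ and $j\ge2$. Summing proves the claim.

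**Case $p=2$.** Fix $j\ge2$. The triangle inequality and (9) give

$$\eta\sum_{\tau\in B_{j-1}\cup B_j}d(\varphi_\tau,o_{j-1})\le\tfrac12+3+\tfrac12=4.\tag{11}$$

Consider $t\in B_j$ with $e_t\ge1/(16l_{j-1})$. Let $N$ be the set of integers $\tau$ with $0<\eta(t-\tau)\le8/e_t$. Then $\eta|N|\ge7/e_t$. Call $\tau\in N\cap I$ *far* if $d(\varphi_\tau,\varphi_t)\ge e_t/3$. Since $N$ is an interval ending at $t-1$, one of the following holds.

- $N\subseteq B_{j-1}\cup B_j$. A time in $N$ that is not far has $d(\varphi_\tau,o_{j-1})>2e_t/3$. By (11), there are at most $6/(\eta e_t)$ such times. So at least $1/(\eta e_t)$ times are far.
- $N\supseteq B_{j-1}$. By Lemma A.2, at least $l_{j-1}/(2\eta)\ge1/(32\eta e_t)$ times are far.

Each far time contributes at least $\eta(e_t/8)^3$ to $\Lambda_t$. Therefore $e_t^2\le2^{14}\Lambda_t$.

Every other $t\in B_j$ has $e_t<1/(16l_{j-1})\le E_{j-1}$, by (10). These times contribute at most $E_{j-1}\,\eta\sum_{B_j}e_t\le E_{j-1}/2$ to $E_j$. Thus

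$$E_j\le\tfrac12E_{j-1}+2^{14}\eta\sum_{t\in B_j}\Lambda_t .$$

Summing over $j$ gives $\sum_jE_j\le1+2^{15}\eta\sum_t\Lambda_t$. This proves Theorem 2. ∎

### B.4 The Prediction-Error Bonus (Theorem 6)

Put $\eta_t=\eta_t^\theta$, $\kappa=c_\varphi/c_\theta$ and $\varrho=\beta/16-\kappa$. Use the rotating coordinates

$$z_t=\varphi_te^{-\mathrm i\theta_t}=\tfrac14+x_t+\mathrm iy_t.$$

By (2), $\bar r=\frac\beta2(1+|\varphi|^2)-\frac\beta4\mathrm{Re}\,z$. So $h_t$ has conditional mean $-\beta y_t/4$, and $G_T\asymp\mathrm{Av}\,y_t^2$. Both $h_t$ and $z_t$ are bounded, and

$$z_{t+1}=z_t+\eta_tY_t+O(\eta^2),\qquad Y_t=\kappa\big(e^{\mathrm i(\vartheta_{a_t}-\theta_t)}-z_t\big)-\mathrm ih_tz_t.$$

Using (2) again,

$$\mathbb E[Y_t\mid\mathcal F_t]=-\kappa x_t-\tfrac\beta4y_t^2+\mathrm iy_t\big(\varrho+\tfrac\beta4x_t\big).$$

Hence $\frac12(x_t^2+y_t^2)$ has conditional mean increment $\eta_t(\varrho y_t^2-\kappa x_t^2)+O(\eta^2)$. Summing gives

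$$\Big|\sum_{t\in I}\eta_t\,\mathbb E(\varrho y_t^2-\kappa x_t^2)\Big|\lesssim1.\tag{12}$$

If $\varrho<0$, then $\mathrm{Av}\,y_t^2\lesssim\eta$, which is the first claim.

Now let $\varrho>0$, and put $\sigma_t^2=\mathbb E[(\mathrm{Im}\,Y_t)^2\mid\mathcal F_t]$. We first check that the noise does not vanish near $x=y=0$. At that point, write $c_j=\cos(\vartheta_j-\theta)$. Action $j$ has TD error $B-\beta c_j/4$, where $B$ is bounded and does not depend on $j$. It therefore gives

$$\mathrm{Im}\,Y=\sin(\vartheta_j-\theta)\,\frac{(\kappa+\beta/16)c_j+2\kappa-B/4}{2+c_j}.$$

The sine vanishes for at most one of the five actions, and the fraction for at most two. Each action has probability at least $1/10$. By compactness in $(\theta\bmod2\pi,B)$ and Lipschitz continuity in $(x,y)$, there is a constant $\sigma>0$ with

$$\sigma_t^2\ge\sigma^2-O(|x_t|+|y_t|).$$

For a constant $K\ge1$, let $\Xi(y)=\frac12\ln(y^2+K\eta)$ and $\chi=y^2/(y^2+K\eta)$. Then

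$$y\,\Xi'=\chi,\qquad K\eta\,\Xi''=(1-\chi)(1-2\chi)\ge1-3\chi,\qquad|\Xi^{(i)}|\lesssim\eta^{-i/2}\quad(i=1,2,3).$$

Taylor's theorem gives

$$\frac{\mathbb E[\Xi(y_{t+1})-\Xi(y_t)\mid\mathcal F_t]}{\eta_t}\ge\chi_t\big(\varrho+\tfrac\beta4x_t\big)+\frac{\eta_t\sigma_t^2}{2K\eta}(1-3\chi_t)-O(\sqrt\eta).$$

Choose $K$ so large that $3\eta_t\sigma_t^2/(2K\eta)\le\varrho$ always holds on $I$. The right side is then at least $c-O(|x_t|+|y_t|)-O(\sqrt\eta)$ for a constant $c>0$.

Multiply by $\eta_t$ and sum over $I$. The left side is $O(\ln T)$, whereas $\sum_I\eta_t\asymp\sqrt T$. Hence $\mathrm{Av}(|x_t|+|y_t|)\gtrsim1$, and so $\mathrm{Av}(x_t^2+y_t^2)\gtrsim1$. By (12), $\mathrm{Av}\,x_t^2\lesssim\mathrm{Av}\,y_t^2+\eta$. Therefore $G_T\gtrsim1$. ∎

## Appendix C: Proof of Propositions, Preliminary Lemmas and Corollaries

**Proof of Proposition 3.** Put $q(\delta,k)=\mathrm{Av}\,\mathbf 1[d_{t,k}\ge\delta]$. The layer-cake formula gives

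$$M_p=(2p-1)\int_0^1\delta^{2p-2}\,\eta\sum_{k\le\delta^{1-p}/\eta}q(\delta,k)\,d\delta\le(2p-1)\int_0^1\min\{\delta^p,S_p\}\frac{d\delta}\delta=\frac{2p-1}p\,S_p\ln\frac e{S_p}.\qquad∎$$

**Proof of Lemma A.1.** The first two bounds follow from $\|A_\theta^{-1}\|\le1/\lambda$ and Assumption 3.

By Assumption 2, the first two derivatives of $\pi_\theta(\cdot|s)$ are bounded in total variation. So $P_\theta$, as an operator on bounded functions, has a bounded Lipschitz derivative. Products and bounded inverses preserve this property. It therefore passes to $R_\theta,\nu_\theta,A_\theta,A_\theta^{-1}$ and, by Assumption 3, to $J$ and $\omega^*$. The formulas

$$H=\nabla\bar r+\gamma(\nabla P_\theta)(\phi^\top\omega),\qquad U=\big(\bar r+\gamma P_\theta(\phi^\top\omega)-\phi^\top\omega\big)\phi$$

show that $H$ and $U$ are bounded and Lipschitz.

All these quantities depend on $\varphi$ through bounded affine functions of $(\bar r,\nabla\bar r)$, and $J$ and $\omega^*$ involve only $\bar r$. Let $\Delta=\bar r_\varphi-\bar r_\psi$ and $d=d(\varphi,\psi)$. Assumption 3 gives $|\Delta|\lesssim d$. For $p=2$, Assumption 4 gives $\|\nabla\Delta\|\lesssim d$. For $p=1$, a Taylor step of length $h$ gives $\|\nabla\Delta\|\lesssim d/h+h$, and we take $h=\sqrt d$. ∎

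**Proof of Lemma A.2.** Let $R(x)$ be the least radius of a closed ball about $x$ that contains $\varphi_\tau$ for more than half of the $\tau\in B$. Let $o$ minimize $R$ among the $\varphi_\tau$.

Any $\varphi_\tau$ in the ball about $x$ has $R(\varphi_\tau)\le2R(x)$, so $R(o)\le2R(x)$. The balls about $o$ and $x$ intersect, so $d(o,x)\le3R(x)$. By minimality of $R(x)$, at most half of the $\tau$ have $d(\varphi_\tau,x)<R(x)$. ∎

**Proof of Lemma A.3.** Split $Y_\tau$ into $\bar Y_\tau$ and a martingale difference. Cauchy–Schwarz and orthogonality give

$$\mathbb E\|X_{t+k}-X_t\|^2\lesssim\eta^2k\sum_{\tau=t}^{t+k-1}\mathbb E\|\bar Y_\tau\|^2+\eta^2k.$$

On summing over $t$, each $\tau$ appears at most $k$ times. ∎

**Proof of Corollary 4.** Sufficiency is Theorem 2, whose step-size condition does not involve $D$.

For necessity, each instance $\mathcal M(1,1,\langle\xi,\cdot\rangle)$ satisfies Assumptions 1–4 with a finite $D$. Its error $G_T(\xi)$ is bounded uniformly in $\xi$ and $T$. If all these errors tend to zero, dominated convergence gives $\mathbb E_\xi G_T(\xi)\to0$ for Gaussian $\xi$. By (3) and (4) with $\delta=1$,

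$$M_1^2\le\max_{k\le1/\eta}\mathrm{Av}\,d_{t,k}^2\lesssim\mathbb E_\xi G_T(\xi)+\eta\to0.\qquad∎$$

**Proof of Corollary 5.**

*Upper bounds.* Both errors are always $O(1)$, which covers (b). For the other rows we bound $M_p$ and apply Theorem 2.

Suppose that $\mathrm{Av}\,d_{t,k}^2\lesssim\Psi(\eta k)$ for $\eta k\le R$, where $R\ge1$ and $\Psi(x)/x$ is nondecreasing. Use Cauchy–Schwarz for $M_1$. For $M_2$, bound $\min\{d,1/x\}^3$ by $d^2/x$ when $x\le R$ and by $x^{-3}$ otherwise. This gives

$$M_1\lesssim\sqrt{\Psi(1)},\qquad M_2\lesssim\Psi(R)+R^{-2}.\tag{13}$$

(a) Put $v=\sqrt{TF}$. We may assume $0<v\le1$. Since $\mathrm{Av}\,d_{t,k}^2\le k^2F$, apply (13) with $\Psi(x)=v^2x^2$ and $R=v^{-1/2}$.

(c) The descent lemma and the boundedness of $\ell$ give $\sum_I\eta_t^\varphi\mathbb E\|\nabla\ell(\varphi_t)\|^2\lesssim1$. Thus $\mathrm{Av}\|\nabla\ell(\varphi_t)\|^2\lesssim\eta$. By Lemma A.3, (13) applies with $\Psi(x)=\eta(x+x^2)$ and $R=\eta^{-1/4}$.

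(d) For any point $\chi$ known at time $\tau$, convexity gives

$$\mathbb E\|\varphi_{\tau+1}-\chi\|^2\le\mathbb E\|\varphi_\tau-\chi\|^2+2\eta_\tau^\varphi\,\mathbb E[\ell(\chi)-\ell(\varphi_\tau)]+O(1/(\tau+1)).$$

Let $\varphi^*$ be the minimizer, and put $\Delta_t=\eta_t^\varphi\mathbb E[\ell(\varphi_t)-\ell(\varphi^*)]\ge0$. Taking $\chi=\varphi^*$ shows that $\sum_{t<T}\Delta_t$ and $\max_{t\le T}\mathbb E\|\varphi_t-\varphi^*\|^2$ are $O(\ln T)$.

Next take $\chi=\varphi_t$, as in Shamir and Zhang (2013). Since the step sizes decrease, for $t\ge T/4$,

$$\mathbb E\|\varphi_{t+k}-\varphi_t\|^2\le2\sum_{j=0}^{k-1}(\Delta_t-\Delta_{t+j})+O(k/T).$$

For $k\le T^{2/3}$, the interval $[T/4,T/2]$ contains $\Omega(T^{1/3})$ disjoint blocks of length $k$. So one of them, starting at some $t_0$, has $\sum\Delta_t\lesssim1$.

Sum the last display over $t_0\le t<T-k$. For each $j$, the differences telescope to at most the sum over that block. Hence $\mathrm{Av}\,d_{t,k}^2\lesssim k/T$. Apply (13) with $\Psi(x)=\eta x$ and $R=\eta^{-1/3}$.

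(e) The bound on $M_1$ follows from (d). By strong convexity, $X_t=\mathbb E\|\varphi_t-\varphi^*\|^2$ satisfies $X_{t+1}\le(1-c\eta)X_t+O(\eta^2)$ on $[T/4,T]$, for a constant $c>0$. It starts at $O(\ln T)$, so $X_t\lesssim\eta$ on $I$.

Now $d_{t,k}$ is at most twice the larger of $\|\varphi_t-\varphi^*\|$ and $\|\varphi_{t+k}-\varphi^*\|$. For every $r\ge0$, comparison with an integral gives $\eta\sum_{k\ge1}\min\{r,1/(\eta k)\}^3\le\frac32r^2$. Hence $M_2\lesssim\eta$.

*Lower bounds.* We apply Theorem 1 with $m=1$ and $\varphi_0=0$. It always supplies the term $T^{-1/2}$.

Suppose a path increases by order $v\eta$ at each step of $I$, where $\eta\le v\le1$. Take $k=\lfloor v^{-1/2}/\eta\rfloor\le n/2$, and let $\delta$ be a small constant times $\sqrt v$. This gives $S_2\gtrsim v$, which covers three rows in both classes.

- For (a), take $\varphi_t=v\eta t$ with $v=\min\{1,\sqrt{TF}\}$. If $v<\eta$, the term $T^{-1/2}$ suffices.
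- For (b), take $h_t^\varphi=-1$ and $v=1$.
- For (c), take $v=T^{-1/4}$ and exact gradient descent on $\ell(\varphi)=-\sin(v\varphi/2)$. Up to time $T$ we have $0\le v\varphi_t/2\le1/2$, so the increments on $I$ have order $v\eta$.

For (d) and (e), let $\varepsilon_t$ be independent uniform signs. A linear combination $Z$ of them with variance $\sigma^2$ is symmetric and has $\mathbb EZ^4\le3\sigma^4$. By the Paley–Zygmund inequality, $\Pr(|x+Z|\ge\sigma/2)\ge3/32$ for every real $x$.

- Take $\ell=0$, $h_t^\varphi=\varepsilon_t$ and $k=\lfloor T^{2/3}\rfloor$. Then $\varphi_{t+k}-\varphi_t$ is such a combination with $\sigma\asymp T^{-1/6}$. Taking $\delta$ to be a small constant times $T^{-1/6}$ gives $S_2\gtrsim T^{-1/3}$.
- Take $\ell(\varphi)=\varphi^2/2$, $h_t^\varphi=\varphi_t+\varepsilon_t$ and $k=\lfloor\sqrt T\rfloor$. Here $|\varphi_t|\le1$. Given $\varphi_t$, the displacement is a constant plus a combination of $k$ signs with coefficients of order $\eta$. So $\sigma\asymp T^{-1/4}$ and $S_1\gtrsim T^{-1/4}$. This example belongs to both (d) and (e). ∎
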